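# A Short Proof of a Corrected Filled Function Theorem for $R^n$ Constrained Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Shang and Zhang stated that their one-parameter auxiliary function has the three properties of a filled function when the parameter is small. Under their Lipschitz assumptions, we prove the first two properties in stronger form, with one inequality each. A third inequality gives the last property, provided that strictly feasible points are dense in the feasible set and that the feasible points improving on the current minimizer form a bounded set. Examples show that neither proviso can be omitted, so the original statement is false in its full generality. After a small change in the function, boundedness is needed only for the nonempty set of global minimizers, as the original assumptions guarantee.

**Key Words.** Filled function, Constrained global optimization, Mean value theorem, Unbounded feasible set.

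**Mathematics Subject Classification:** 90C26, 90C30

## 1. Introduction

A filled function allows a local method to leave a local minimizer and reach a better one. The idea is due to Ge [2], who also treated constraints by means of an exact penalty [3]. Later constructions cover closed bounded domains [7], constrained problems [4], [6], nonsmooth constrained problems [5] and several objectives [1]. This paper concerns the function of Wang, Shang and Zhang [4]. The other works use different functions, and the only proof we know for this one is that of [4].

The problem is

$$\min_{x\in S} f(x),\qquad S=\{x\in R^n: g_i(x)\le 0,\ i=1,\dots,m\}. \tag{P}$$

Write $g_0=f$. The assumptions of [4] are the following.

- **(A1)** The set $G(P)$ of global minimizers is nonempty.
- **(A2)** The local minimizers sharing any one objective value form a compact set.
- **(A3)** There are finitely many local minimum values.
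- **(A4)** For $i=0,\dots,m$, the function $g_i$ is differentiable and $L_i$-Lipschitz on $R^n$, and $\nabla g_i$ is $M_i$-Lipschitz.

We assume (A4) throughout. We use (A1) and (A2) only for the modified function of Theorem 2.4, and we never use (A3).

Theorem 2.3 of [4] also assumes $\mathrm{cl}(\mathrm{int}\,S)=\mathrm{cl}\,S$, and its proof takes this to supply points at which every constraint is strict. The condition used there is therefore

- **(A5)** $S^\circ=\{x: g_i(x)<0,\ i=1,\dots,m\}$ is dense in $S$.

Fix a local minimizer $x^*$ of (P), and put $S_1=\{x\in S: f(x)\ge f(x^*)\}$ and $S_2=S\setminus S_1$. Following [4], a function is a *filled function* at $x^*$ if:

- **(P1)** it has a strict local maximum at $x^*$;
- **(P2)** its gradient is nonzero on $S_1\setminus\{x^*\}$ and on $R^n\setminus S$;
- **(P3)** it has a local minimizer in $S_2$, unless $x^*\in G(P)$.

The main result of [4], its Theorems 2.1–2.3, asserts that the function $T$ in (1) below has these properties for small $\rho>0$. We prove (P1) and (P2) at full strength. **Property (P3) cannot be proved as stated in [4], because it can fail for unbounded $S$ even under (A1)–(A5).** We prove it under (A5) when $S_2$ is bounded, which covers bounded $S$ and coercive $f$. For arbitrary $S$ satisfying (A1), (A2) and (A5), we prove all three properties after replacing $g_i$ by $g_i/\rho$ in the last term of $T$.

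The main simplification concerns (P2). The proof in [4] estimates a Hessian near $x^*$, estimates the gradient separately in two other regions, and obtains a bound on $\rho$ that depends on the radius of a neighborhood of $x^*$. For a related function, [1, Theorem 3.3] separates sign cases and obtains a parameter range that depends on the point considered. We observe instead that $g_i$ contributes to the gradient at $x$ only if it has increased between $x^*$ and $x$. Its radial derivative is then positive somewhere on that segment, so it cannot be very negative at $x$. This treats all points at once and uses no second derivatives.

Testing the gradient against $x-x^*$, and minimizing over a compact set on which the $1/\rho$ term dominates, are both ideas used in [4]. The mean value estimate is the standard one for Lipschitz gradients.

Section 2 contains the proofs, Section 3 gives two counterexamples, and Section 4 concludes.

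## 2. The filled function and its properties

Put $u_i(x)=g_i(x)-g_i(x^*)$ for $i=0,\dots,m$, and

$$Q=\sum_{i=0}^m[\max(0,u_i)]^3,\qquad h=\max(u_0,g_1,\dots,g_m),\qquad \varphi(t)=e^{[\min(0,t)]^3}-1.$$

For $\rho>0$, the function of [4] is

$$T(x)=-\|x-x^*\|^4-\rho\,Q(x)+\frac1\rho\,\varphi(h(x)). \tag{1}$$

The defining display in [4] leaves the sum over the constraints outside the factor $-\rho$. Formula (1) is the form used in the proofs there.

The function $\varphi$ is strictly increasing on $(-\infty,0]$, vanishes on $[0,\infty)$, and satisfies $|\varphi(t)|\le|\min(0,t)|^3$. The function $h$ is Lipschitz, and it is negative exactly on the open set

$$U=\{x\in S^\circ: f(x)<f(x^*)\}\subset S_2 .$$

**Theorem 2.1** For every $\rho>0$ and every $x\ne x^*$, we have $T(x)<0=T(x^*)$.

**Proof.** The last two terms of (1) are nonpositive and vanish at $x^*$. Hence $T(x^*)=0$ and $T(x)\le-\|x-x^*\|^4$. ■

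Thus $x^*$ is even a strict global maximizer. This gives (P1), and also Theorem 2.4 of [4], which asserts that $T<0$ on $S\setminus\{x^*\}$ when $x^*\in G(P)$.

**Theorem 2.2** Let $\rho>0$ satisfy

$$3\rho\sum_{i=0}^m L_i^2M_i<4. \tag{2}$$

Then at every $x\notin U$ with $x\neq x^*$, the function $T$ is differentiable and $(x-x^*)^\top\nabla T(x)<0$.

**Proof.** Since $h$ is Lipschitz and $h(x)\ge0$, we have $\varphi(h(y))=O(\|y-x\|^3)$. So the last term of (1) has gradient zero at $x$. The other two terms are continuously differentiable. With $z=x-x^*$, we obtain

$$z^\top\nabla T(x)=-4\|z\|^4-3\rho\sum_{i:\,u_i(x)>0}u_i(x)^2\,z^\top\nabla g_i(x).$$

For each $i$ in this sum, the mean value theorem gives a point $\xi$ between $x^*$ and $x$ with $z^\top\nabla g_i(\xi)=u_i(x)>0$. Therefore

$$-z^\top\nabla g_i(x)\le z^\top\big(\nabla g_i(\xi)-\nabla g_i(x)\big)\le M_i\|z\|^2 .$$

As $u_i(x)^2\le L_i^2\|z\|^2$, it follows that

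$$z^\top\nabla T(x)\le\Big(-4+3\rho\sum_{i=0}^mL_i^2M_i\Big)\|z\|^4<0.\qquad ■$$

Neither $S_1$ nor $R^n\setminus S$ meets $U$, so (P2) holds. Condition (2) does not depend on $x^*$. A bound of the same form appears in the Hessian computation of [4], where it serves only near $x^*$.

**Theorem 2.3** Assume (A5) and $x^*\notin G(P)$. Then $U\neq\emptyset$, and the following hold.

(a) If a compact set $K$ meets $U$, then for all small $\rho>0$ every minimizer of $T$ over $K$ lies in $U$.

(b) If $S_2$ is bounded, then for all small $\rho>0$ some point of $U\subset S_2$ is a local minimizer of $T$ on $R^n$.

**Proof.** The open set $\{u_0<0\}$ meets $S$, so by (A5) it meets $S^\circ$. Thus $U\ne\emptyset$.

(a) Fix $y\in K\cap U$, and let $C$ be the maximum of $\|x-x^*\|^4+Q(x)$ on $K$. If $0<\rho\le1$ and $x_\rho$ minimizes $T$ over $K$, then

$$\varphi(h(x_\rho))-C\rho\ \le\ \rho T(x_\rho)\ \le\ \rho T(y)\ \le\ \varphi(h(y)). \tag{3}$$

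The right side is a negative constant. For small $\rho$ this forces $\varphi(h(x_\rho))<0$, that is, $x_\rho\in U$.

(b) Apply (a) to the compact set $K=\mathrm{cl}\,U$. The continuous function $T$ attains its minimum over $K$, and does so in the open set $U\subset K$. ■

Consequently, **under (A4) and (A5), if $S_2$ is bounded, then $T$ is a filled function at $x^*$ for all small $\rho>0$.**

**Remark.** For unbounded $S$, the argument of [4] establishes (a) for a particular $K$. It does not exclude $x_\rho\in\partial K$, and so it does not produce a local minimizer. Problem 1 below shows that this gap cannot be closed.

To remove the boundedness of $S_2$, let $\widetilde T$ be the function (1) with $h$ replaced by

$$\tilde h=\max(u_0,\ g_1/\rho,\dots,\ g_m/\rho).$$

It still has only one parameter.

**Theorem 2.4** Assume (A5), and let $G(P)$ be nonempty and bounded, as it is under (A1) and (A2). Then $\widetilde T$ is a filled function at $x^*$ for all small $\rho>0$.

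**Proof.** For each $\rho$, the function $\tilde h$ is Lipschitz and negative exactly on $U$. Nothing else about $h$ was used in Theorems 2.1 and 2.2 or in deriving (3). Hence $\widetilde T$ satisfies (P1) and (P2) under (2), and (3) holds for $\widetilde T$ and $\tilde h$ with the same $C$.

Suppose $x^*\notin G(P)$. Take a closed ball $K$ whose interior contains $G(P)$, and let $c\le0$ be the minimum of $u_0$ on the compact set $(S\cap\partial K)\cup\{x^*\}$. This set is feasible and contains no global minimizer, so $u_0<c$ on $G(P)$. By (A5), there is a point $y\in K\cap S^\circ$ with $u_0(y)<c$.

Let $x_\rho$ minimize $\widetilde T$ over $K$. For small $\rho$ we have $\tilde h(y)=u_0(y)$, and (3) gives

$$\varphi(\tilde h(x_\rho))\le\varphi(u_0(y))+C\rho<\varphi(c).$$

So $\tilde h(x_\rho)<c\le0$, which gives $x_\rho\in U$ and $u_0(x_\rho)<c$. By the definition of $c$, the point $x_\rho$ is not on $\partial K$. It is therefore a local minimizer of $\widetilde T$ lying in $S_2$. ■

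**Remark.** If only the topological condition $\mathrm{cl}(\mathrm{int}\,S)=S$ is available in place of (A5), take

$$\tilde h=\max(u_0,-d/\rho),\qquad d(x)=\min\{1,\mathrm{dist}(x,R^n\setminus S)\}.$$

The function $d$ is Lipschitz and is positive exactly on $\mathrm{int}\,S$. The proof of Theorem 2.4 then applies with $\mathrm{int}\,S$ in place of $S^\circ$, also in the definition of $U$. So a one-parameter filled function exists under the literal hypotheses of [4], although $d$ may be hard to compute.

## 3. Two counterexamples to the unrestricted statement

Both problems have $n=1$ and satisfy (A1)–(A4) and $\mathrm{cl}(\mathrm{int}\,S)=S$. In both, $T$ fails (P3) for every $\rho>0$.

**Problem 1** (Condition (A5) holds, but $S_2$ is unbounded). With $t=2\tanh x\in(-2,2)$, let

$$f(x)=(t-1)^2,\qquad g_1(x)=1-t^2 .$$

Since $dt/dx=2-t^2/2$, all derivatives of $f$ and $g_1$ are polynomials in $t$. They are bounded, so (A4) holds.

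Put $a=\operatorname{artanh}(1/2)$. Then $S=(-\infty,-a]\cup[a,\infty)$ and $S^\circ=\mathrm{int}\,S$, so (A5) holds. The objective strictly decreases on the left ray and strictly increases on the right ray. The only local minimizers are $-a$ and $a$, with values $4$ and $0$. Hence (A1)–(A3) hold.

Take $x^*=-a$. Then $S_2=[a,\infty)$, and on this set $u_0<-3<g_1=u_1\le0$. Thus $Q=0$ and $h=g_1$ there, and

$$T(x)=-(x+a)^4+\frac1\rho\,\varphi(g_1(x))\qquad(x\ge a).$$

Both terms are strictly decreasing. No point of $S_2$ is a local minimizer of $T$, even relative to $S$.

**Problem 2** (The set $S$ is bounded, but (A5) fails). Let

$$f(x)=\cos x,\qquad g_1(x)=-1-x,\qquad g_2(x)=x-6,\qquad g_3(x)=0 .$$

Then $S=[-1,6]$, and the local minimizers are $-1$ and $\pi$. Take $x^*=-1$, so that $S_2=(1,2\pi-1)$. Since $h\ge g_3=0$, the last term of (1) vanishes, and

$$T(x)=-(x+1)^4-\rho(x+1)^3\qquad(x\in S_2).$$

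This is strictly decreasing on the open interval $S_2$, so (P3) fails. Thus the interior in [4, Theorem 2.3] cannot be read in the topological sense, even for bounded $S$.

## 4. Conclusions

Under (A4), property (P1) of the Wang–Shang–Zhang function follows from the signs of its terms. Property (P2) follows from the mean value theorem, in the explicit parameter range (2). Property (P3) follows from the comparison (3) when strictly feasible points are dense and $S_2$ is bounded, and it can fail if either condition is dropped. Dividing the constraints by $\rho$ in the last term removes the need for bounded $S_2$, provided the set of global minimizers is nonempty and bounded.
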